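# The Resolution Limit of CyclOT: A Sharp Trade-off between Discriminator Size and Annealing in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the CyclOT population objective of Xu et al. can recover the forward and reverse Brenier maps, given an action weight $\lambda$ and a discriminator class of size $p$. Size is measured by covering numbers and is at most the pseudo-dimension plus six. We work on a cube, with dense generator classes, densities bounded above and below, Brenier maps with $s\ge1$ bounded derivatives, and dimension $d\ge 2s+3$. For small $\lambda$ and $p\ge60$, we prove that the best worst-case $L^2$ error over all discriminator classes is, up to constants,
$$
\lambda+\Big(\frac{\lambda}{p\log(p/\lambda)}\Big)^{s/(d-2)} .
$$
One-hidden-layer ReLU discriminators of any width $n\ge3$ attain this rate, with $p\asymp n$, apart from the logarithm. Widths one and two have the exact rates $\lambda^{s/(d+1)}$ and $\lambda^{s/(d-1)}$. If the classes contain the one-neuron networks and grow slowly enough, a single pair of distributions realizes the lower bound infinitely often along a given annealing schedule, up to an arbitrarily slowly vanishing factor.

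## 1 Introduction

A common way to learn a transport map from unpaired data is to add a displacement cost to an adversarial loss [1, 3, 4, 5]. The adversarial loss drives the generated distribution toward the target, and the cost selects the Brenier map [2] among the maps that reach it. The accuracy of this selection depends on the size of the discriminator and on the weight $\lambda$ given to the cost.

Xu et al. [1] analyze a bidirectional objective of this kind, CyclOT. Their Theorem 4.4 states that its global minimizers converge to the Brenier pair as the discriminator class grows and $\lambda\downarrow0$. The proof uses compactness, and their Section 4.3 points out that it gives no explicit annealing rate. It also leaves open how much of one resource can replace the other.

We answer both questions for regular Brenier pairs in high dimension. The following heuristic explains the answer. Suppose the Brenier map moves points by $h^s$, in unrelated ways in each of $h^{-d}$ cells of width $h$. Reproducing this motion costs action $\lambda h^{2s}$. Ignoring it costs Jensen–Shannon divergence $h^{2s-2}$, but a discriminator described by $H$ bits detects only a fraction $Hh^d$ of that amount. The objective should therefore resolve the map down to the scale $h^{d-2}\asymp\lambda/H$. We prove this with $H=p\log(p/\lambda)$.

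### 1.1 Our contributions

All results concern minimizing sequences of the population objective, under the regularity and dimension assumptions of Section 2.

1. **A lower bound for every architecture.** No discriminator class of size $p$ improves on the rate in the abstract, whatever its depth, activation or weight bounds. This is Theorem 4.3(i).

2. **A matching construction.** An explicit finite class, depending on $\lambda$ and $p$, attains the rate, including the logarithm. This is Theorem 4.3(ii).

3. **The annealing exponent of every shallow ReLU width.** Three neurons already give the best exponent available to any fixed class of finite size. One or two neurons do not. This is Theorem 5.1.

4. **One hard pair for a whole schedule.** For slowly growing classes that contain the one-neuron networks, constants depending on the data cannot improve the exponent. This is Theorem 5.2.

### 1.2 Related work

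**Adversarial Learning of Transport Maps.** González-Sanz et al. [4] prove consistency of a penalized Wasserstein GAN and leave rates open. Choi et al. [5] prove convergence of transport plans under annealing of an unrestricted divergence. Sharp rates are known in terms of sample size [7], and Chu et al. [6] study the annealing of added noise. We are not aware of earlier matching bounds in terms of discriminator size and cost weight.

**Restricted Discriminators.** The closest lower bound is that of Arora et al. [8]. They show that a discriminator with $p$ parameters separates a distribution from $N$ of its samples by at most $\sqrt{p/N}$, up to logarithms. The sharp trade-off needs the order $p/N$, for smooth densities with explicit Brenier maps. In the other direction, Zhang et al. [9], building on Bach [10], show that one neuron separates all distributions. Gerber et al. [11] compare half-space discrepancy sharply with total variation. The exponents $(d+3)/2$ and $(d+1)/2$ in those papers also underlie our rates for widths one and two.

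**Borrowed Techniques.** Our upper bounds use Maurey's sampling argument [12], unbiased random quantization as in [13], and pairwise independent sampling [14]. The lower bound uses a negative quadratic term as in offset Rademacher complexity [15]. Lemma 3.1 rests on the information-hiding mechanism observed in CycleGAN by Chu, Zhmoginov and Sandler [16].

### 1.3 Organization

Section 2 fixes the setting. Section 3 reduces recovery to a variance estimate for a random discriminator. Section 4 proves the trade-off, and Section 5 treats ReLU classes. Two lemmas are proved in Appendix A.

## 2 Problem Setup & Notation

### 2.1 Regular Brenier pairs

Fix an integer $s\ge1$, a dimension $d\ge2s+3$ and a number $L>1$. Let $\mathcal X=[-\frac12,\frac12]^d$. Positive constants $c,C,\lambda_0$ depend only on $(d,s,L)$, and $c,C$ may change from line to line. Throughout, $0<\lambda\le\lambda_0$, with $\lambda_0$ sufficiently small.

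Let $\mathfrak P$ be the set of pairs $(\mu_0,\mu_1)$ of probability measures on $\mathcal X$ with two properties:

- Both densities take values in $[1/L,L]$.
- The Brenier maps $T^\star$ from $\mu_0$ to $\mu_1$ and $S^\star$ from $\mu_1$ to $\mu_0$ are $L$-Lipschitz, and their weak partial derivatives of orders $2,\dots,s$ are bounded by $L$.

This class is invariant under exchanging $\mu_0$ and $\mu_1$. Write $W=W_2(\mu_0,\mu_1)$.

We have $S^\star=\nabla v$ with $v$ convex. Since $S^\star$ and its inverse are $L$-Lipschitz, $L^{-1}I\preceq D^2v\preceq LI$ almost everywhere. Define the potential $\psi(y)=\frac12|y|^2-v(y)$, choosing the additive constant so that $\int\psi\,d\mu_1=0$. By Stein's extension theorem [17], we may regard $\psi$ as a function supported in $[-1,1]^d$ with $\|\psi\|_{W^{s+1,\infty}(\mathbb R^d)}\le C$.

For a Borel map $f:\mathcal X\to\mathcal X$, put $e_f=\|f-T^\star\|_{L^2(\mu_0)}$. Expanding the squares gives the standard identity (cf. [7])
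$$
\tfrac12\|f-\mathrm{Id}\|_{L^2(\mu_0)}^2=\tfrac12W^2+\int\psi\,d(f_\#\mu_0-\mu_1)+G(f),
\qquad \frac{e_f^2}{2L}\le G(f)\le\frac{Le_f^2}{2}. \tag{1}
$$
Here $G(f)=\int[v(f(x))-v(T^\star x)-x\cdot(f(x)-T^\star x)]\,d\mu_0(x)$, and its bounds follow from $x=\nabla v(T^\star x)$. The identity does not depend on the additive constant in $\psi$.

### 2.2 The population objective

A class $\mathcal D\subset C(\mathcal X;(0,1))$ is *admissible* if it is compact in the uniform norm and contains $D\equiv\frac12$. Each discriminator level in [1] is admissible. Define
$$
\Phi_{P,Q}(D)=\log2+\tfrac12\int\log(1-D)\,dP+\tfrac12\int\log D\,dQ,
\qquad J_{\mathcal D}(P,Q)=\sup_{D\in\mathcal D}\Phi_{P,Q}(D).
$$
Then $0\le J_{\mathcal D}\le\mathrm{JSD}$, and $J_{\mathcal D}$ is weakly continuous [1, Proposition 4.3].

The one-directional energy is
$$
E(f)=\tfrac\lambda2\|f-\mathrm{Id}\|_{L^2(\mu_0)}^2+J_{\mathcal D}(f_\#\mu_0,\mu_1).
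$$
Let $E^{\rm rev}$ be the same energy with the two measures exchanged. The CyclOT objective is
$$
\mathcal E(f,g)=E(f)+E^{\rm rev}(g)+\mathcal C(f,g),
$$
where
$$
\mathcal C(f,g)=\|g\circ f-\mathrm{Id}\|^2_{L^2(\mu_0)}+\|f\circ g-\mathrm{Id}\|^2_{L^2(\mu_1)}.
$$
As in [1, Section 4.1], the generator classes $\mathcal F,\mathcal G$ are uniformly dense subsets of $C(\mathcal X;\mathcal X)$.

We need two estimates for $\Phi$. If $D=\sigma\circ\ell$, with $\sigma$ the logistic sigmoid, then
$$
\begin{aligned}
\Phi_{P,Q}(D)&=\tfrac14\int\ell\,d(Q-P)-\tfrac12\int\log\cosh(\ell/2)\,d(P+Q)\\
&\ge\tfrac14\int\ell\,d(Q-P)-\tfrac1{16}\int\ell^2\,d(P+Q).
\end{aligned}\tag{2}
$$
If $u=2D-1$, the inequality $\log(1+t)\le t-t^2/4$ on $(-1,1)$ gives
$$
\Phi_{P,Q}(D)\le\tfrac12\int u\,d(Q-P)-\tfrac18\int u^2\,d(P+Q). \tag{3}
$$

### 2.3 Discriminator size & recovery error

For $p\ge2$, we say that $\mathcal D$ has *size at most $p$* if, for every $\eta\in(0,1]$, it contains an $\eta$-net in $L^1(\mathcal X,dy)$ with at most $(p/\eta)^p$ elements.

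A class of pseudo-dimension $V$ has such nets of cardinality at most $e(V+1)(2e/\eta)^V$ [18], so its size is at most $V+6$. For ReLU networks with $N$ weights and $K$ layers, $V=O(NK\log N)$, whatever the magnitude of the weights [19].

Let $\mathcal N_n$ be the class of discriminators with logits
$$
\ell(y)=a_0+\sum_{i=1}^na_i(\theta_i\cdot y-b_i)_+,\qquad |a_i|\le1,\quad|\theta_i|=1,\quad|b_i|\le d .
$$
It is admissible. Discretizing the parameters with mesh $c\eta/n$ shows that its size is at most $Cn$.

We do not assume that minimizers exist. Let $\underline{\mathrm{Err}}(\lambda,\mathcal D)$ and $\overline{\mathrm{Err}}(\lambda,\mathcal D)$ be the infimum and supremum of all limit points of
$$
\|f-T^\star\|_{L^2(\mu_0)}+\|g-S^\star\|_{L^2(\mu_1)}
$$
along minimizing sequences of $\mathcal E$ in $\mathcal F\times\mathcal G$. The error of any exact minimizer lies between these two numbers.

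## 3 A Framework for Quantitative Recovery

### 3.1 Reduction to one direction

**Lemma 3.1 (Decoupling).** *For admissible $\mathcal D$ and $(\mu_0,\mu_1)\in\mathfrak P$,*
$$
\inf_{\mathcal F\times\mathcal G}\mathcal E=\inf E+\inf E^{\rm rev},
$$
*where the infima on the right run over all Borel maps $\mathcal X\to\mathcal X$.*

The proof is in Appendix A.1. Since $\mathcal C\ge0$, the components of a minimizing sequence for $\mathcal E$ are minimizing sequences for $E$ and $E^{\rm rev}$. By symmetry, it suffices to study $E$.

Comparison with $f=\mathrm{Id}$ gives a first lower bound:
$$
J_{\mathcal D}(\mu_0,\mu_1)\le\lambda W^2/8\quad\Longrightarrow\quad\underline{\mathrm{Err}}(\lambda,\mathcal D)\ge W/2. \tag{4}
$$
Indeed, every minimizing sequence then satisfies $\limsup\|f-\mathrm{Id}\|_{L^2(\mu_0)}\le W/2$, whereas $\|T^\star-\mathrm{Id}\|_{L^2(\mu_0)}=W$.

### 3.2 Random discriminators

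For upper bounds, no single logit has to approximate $4\lambda\psi$. It is enough that a random logit does so on average, with controlled variance.

**Proposition 3.2 (Bias–variance bound).** *Let $(\mu_0,\mu_1)\in\mathfrak P$ and let $\mathcal D$ be admissible. Let $Z$ be a random function with $\sigma(4\lambda Z)\in\mathcal D$ almost surely. Suppose that $\mathbb EZ-\psi$ has uniform norm and Lipschitz constant at most $\delta$ on $\mathcal X$. If $E(f)\le\inf E+\tau$, $P=f_\#\mu_0$ and $Q=\mu_1$, then*
$$
e_f^2\le C\Big(\lambda^2+\delta^2+\lambda\int\operatorname{Var}Z\,d(P+Q)+\frac\tau\lambda\Big) \tag{5}
$$
*and*
$$
J_{\mathcal D}(P,Q)\le\lambda We_f+\tau. \tag{6}
$$

*Proof.* We bound the energy from both sides, to second order in $\lambda$. Write $\|\psi\|_Q^2=\int\psi^2\,dQ$.

**Step 1: A competitor.** Let $P_\lambda=(1-4\lambda\psi)Q$, which is a probability measure. The Jensen–Shannon integrand at density ratio $1+t$ is $t^2/8+O(|t|^3)$. Hence
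$$
J_{\mathcal D}(P_\lambda,Q)\le2\lambda^2\|\psi\|_Q^2+C\lambda^3 .
$$

Solve $\Delta\zeta=4\lambda\psi\,dQ/dy$ on $\mathcal X$ with homogeneous Neumann conditions. Poincaré's inequality gives $\|\nabla\zeta\|_2\le C\lambda$. The linear path from $Q$ to $P_\lambda$ has flux $\nabla\zeta$ and density at least $1/(2L)$. The Benamou–Brenier formula [20] therefore gives
$$
W_2^2(Q,P_\lambda)\le 2L\|\nabla\zeta\|_2^2\le C\lambda^2 .
$$

Let $T'$ be the Brenier map from $Q$ to $P_\lambda$. Then $G(T'\circ T^\star)\le C\lambda^2$ and $\int\psi\,d(P_\lambda-Q)=-4\lambda\|\psi\|_Q^2$. By (1), for every admissible class,
$$
\inf E\le\tfrac\lambda2W^2-2\lambda^2\|\psi\|_Q^2+C\lambda^3. \tag{7}
$$

**Step 2: Averaging the discriminator.** Put $\bar\psi=\mathbb EZ$ and $V=\int\operatorname{Var}Z\,d(P+Q)$. Taking expectations in (2) yields
$$
J_{\mathcal D}(P,Q)\ge\lambda\int\bar\psi\,d(Q-P)-\lambda^2\int\bar\psi^2\,d(P+Q)-\lambda^2V. \tag{8}
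$$
Every Lipschitz function $\varphi$ satisfies $|\int\varphi\,d(P-Q)|\le\operatorname{Lip}(\varphi)\,e_f$. We apply this to $\psi-\bar\psi$ and to $\psi^2$. Together with (1), it gives
$$
E(f)\ge\tfrac\lambda2W^2-2\lambda^2\|\psi\|_Q^2+\frac{\lambda e_f^2}{2L}-\lambda\delta e_f-C\lambda^2(e_f+\delta+\delta^2)-\lambda^2V .
$$
The first two terms cancel against those in (7). Dividing by $\lambda$ and using Young's inequality proves (5).

Finally, $E(f)\le E(T^\star)+\tau=\frac\lambda2W^2+\tau$, while $\|f-\mathrm{Id}\|^2_{L^2(\mu_0)}\ge W^2-2We_f$. This proves (6). ∎

## 4 Optimal Recovery Rate for the Brenier Pair

Define
$$
h_*(\lambda,p)=\Big(\frac{\lambda}{p\log(p/\lambda)}\Big)^{1/(d-2)},\qquad
\mathcal R(\lambda,p)=\lambda+h_*(\lambda,p)^s .
$$
We first construct Brenier pairs that a given class can hardly distinguish. We then prove the main theorem.

### 4.1 Lower-bound ingredients

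The density perturbation should depend linearly on a family of signs, so that it vanishes on average. The Brenier map should also be explicit. Radial rearrangements have both properties.

**Lemma 4.1 (Radial perturbations).** *There is $\kappa>0$, depending only on $(d,s,L)$, with the following property. Let $B_i=B(z_i,r_i)\subset\mathcal X$ be finitely or countably many disjoint open balls. Let $w_i\in C_c^\infty((\frac12,1))$ satisfy $\|w_i\|_{C^s}\le\kappa r_i^{s-1}$. Set $\rho=0$ outside the balls and*
$$
\rho(z_i+r_ix)=w_i'(|x|)\,|x|^{1-d},\qquad |x|<1 .
$$
*Then $|\rho|\le\frac12$, and the pair $(dy,(1+\rho)dy)$ belongs to $\mathfrak P$. Its Brenier maps are the identity outside the balls, and*
$$
\int_{B_i}|T^\star-\mathrm{Id}|^2\,dy\ge c\,r_i^{d+2}\|w_i\|_2^2 .
$$
*For finitely many balls, $\psi$ agrees on $\mathcal X$, up to a constant, with a smooth function supported in their union.*

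The proof is in Appendix A.2.

**Lemma 4.2 (Hidden perturbations).** *Let $\mathcal D$ have size at most $p$, and let $U\subset\mathcal X$ be a cube of side at least $2h$. There is a perturbation $\rho$ as in Lemma 4.1, carried by finitely many balls in $U$, such that*
$$
\int_U|T^\star-\mathrm{Id}|^2\,dy\ge c_0|U|h^{2s}, \tag{9}
$$
*where $c_0=c_0(d,s,L)>0$. Moreover, if $P,Q$ have densities that are at least $\frac12$ and differ by $\pm\rho$, then*
$$
J_{\mathcal D}(P,Q)\le Ch^{d+2s-2}\,p\log(p/h). \tag{10}
$$

*Proof.* Fix $\chi\in C_c^\infty((\frac12,1))$ with $\|\chi\|_{C^s}=1$. Place at least $|U|(4h)^{-d}$ disjoint balls of radius $h$ in $U$. Take $w_i=\xi_i\kappa h^{s-1}\chi$, with independent uniform signs $\xi_i$. Lemma 4.1 gives (9) for every choice of signs.

We have $\rho=\sum_i\xi_i\rho_i$, where the $\rho_i$ have disjoint supports and
$$
\|\rho_i\|_2^2\le\nu:=Ch^{d+2s-2}.
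$$
For fixed $u$, it follows that $\sum_i\langle u,\rho_i\rangle^2\le\nu\|u\|_2^2$. Hoeffding's inequality gives
$$
\mathbb P\big(|\langle u,\rho\rangle|>\sqrt{2t\nu}\,\|u\|_2\big)\le2\exp(-t).
$$
Take $\eta=h^{d+2s-2}$ and $t=\log4+p\log(p/\eta)$. By a union bound, some choice of signs avoids this event for every $u=2D-1$ with $D$ in an $\eta$-net. For these $u$,
$$
\tfrac12|\langle u,\rho\rangle|-\tfrac18\|u\|_2^2\le t\nu .
$$
Since $|u|\le1$ and $|\rho|\le\frac12$, the left side changes by at most $\eta$ when $D$ moves by $\eta$ in $L^1$. Inequality (3) now gives $J_{\mathcal D}(P,Q)\le t\nu+\eta$, which implies (10). ∎

If $h=t\,h_*(\lambda,p)$ with $0<t\le1$, then $\log(p/h)\le2\log(p/\lambda)+\log(1/t)$. In this case (10) yields
$$
J_{\mathcal D}(P,Q)\le Ct\,\lambda h^{2s}. \tag{11}
$$

### 4.2 The trade-off between size & annealing

**Theorem 4.3 (Sharp recovery rate).** *In the setting of Section 2, let $p\ge60$ and $0<\lambda\le\lambda_0$.*

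*(i) For every admissible class $\mathcal D$ of size at most $p$, there is a pair in $\mathfrak P$ such that*
$$
\underline{\mathrm{Err}}(\lambda,\mathcal D)\ge c\,\mathcal R(\lambda,p).
$$

*(ii) There is a finite admissible class $\mathcal D=\mathcal D(\lambda,p)$ of size at most $p$ such that, for every pair in $\mathfrak P$,*
$$
\overline{\mathrm{Err}}(\lambda,\mathcal D)\le C\,\mathcal R(\lambda,p).
$$

*Proof.* Step 1 proves (i), and Steps 2–4 prove (ii).

**Step 1: The two lower bounds.** Apply Lemma 4.2 with $U=\mathcal X$ and $h=th_*$, where $t$ is a small constant. By (9) and (11), the pair $(dy,(1+\rho)dy)$ satisfies the hypothesis of (4). Hence $\underline{\mathrm{Err}}\ge W/2\ge ch_*^s$.

Next, fix once and for all a pair in $\mathfrak P$ with $W>0$, so that $\|\psi\|_Q>0$. Combining $E(f)\ge\frac\lambda2W^2-\lambda We_f$ with (7) gives
$$
W\,\underline{\mathrm{Err}}\ge2\lambda\|\psi\|_Q^2-C\lambda^2\ge c\lambda .
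$$
One of these two pairs proves (i).

**Step 2: A dictionary independent of the pair.** Expand $\psi$ in a compactly supported $C^1$ orthonormal wavelet basis whose wavelets annihilate polynomials of degree at most $s$ [21]. Include the scaling functions at level zero. By Taylor's formula, after rescaling the basis functions we have, on $\mathcal X$,
$$
\psi=\sum_{j\ge0}\sum_{i\in I_j}c_{j,i}\,\phi_{j,i},\qquad|c_{j,i}|\le1 .
$$
The functions $\phi_{j,i}$ do not depend on the pair, and
$$
|I_j|\le C2^{jd},\qquad\|\phi_{j,i}\|_\infty\le C2^{-j(s+1)},\qquad\|\nabla\phi_{j,i}\|_\infty\le C2^{-js}.
$$
Their supports have volume at most $C2^{-jd}$ and overlap at most $C$ times within each level.

Set $k=\lceil\frac16p\log(p/\lambda)\rceil$, and choose $h=2^{-j_*}$ so that $h\le(\lambda/k)^{1/(d-2)}<2h$. Thus $h\asymp h_*$. The truncation $\bar\psi$ of the expansion to levels $j\le j_*$ satisfies $\|\bar\psi-\psi\|_{W^{1,\infty}(\mathcal X)}\le Ch^s$.

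Form a list in which each index $(j,i)$ with $j\le j_*$ occurs
$$
m_j=\lceil2^{(d-1/2)(j_*-j)}\rceil
$$
times. The list has at most $Ch^{-d}$ entries. By Bertrand's postulate, we can label them with distinct elements of a prime field $\mathbb F_q$, where $h^{-d}\le q\le Ch^{-d}$.

If $a$ labels a copy of $(j,i)$, put $\Psi_a=q\phi_{j,i}/m_j$ and $c_a=c_{j,i}$. For unused labels put $\Psi_a=0$ and $c_a=0$. Then, pointwise,
$$
\frac1q\sum_ac_a\Psi_a=\bar\psi,\qquad
\frac1q\sum_a\Psi_a^2\le Cq\sum_{j\le j_*}\frac{2^{-2j(s+1)}}{m_j}\le Ch^{2s+2-d}. \tag{12}
$$
The last inequality uses $d-\frac12>2s+2$. We also have $\|\Psi_a\|_1\le Cq2^{-jd}/m_j\le Ch^{-1/2}$.

**Step 3: The class and its accuracy.** Let $\mathcal D$ consist of $D\equiv\frac12$ and the discriminators $\sigma(4\lambda Z)$ with
$$
Z=\frac1k\sum_{t=1}^k\epsilon_t\Psi_{X+tY},\qquad X,Y\in\mathbb F_q,\quad\epsilon\in\{\pm1\}^k .
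$$

Given a pair in $\mathfrak P$, draw $X$ and $Y$ independently and uniformly. Since $k\le h^{2-d}\le q$, the labels $X+tY$ are uniform and pairwise independent. Conditionally on $(X,Y)$, draw independent signs $\epsilon_t$ with means $c_{X+tY}$.

At each point, the $k$ summands have mean $\bar\psi$ and are pairwise uncorrelated. By (12),
$$
\mathbb EZ=\bar\psi,\qquad\lambda\operatorname{Var}Z\le C(\lambda/k)h^{2s+2-d}\le Ch^{2s}.
$$
Proposition 3.2, applied in both directions with $\tau\downarrow0$, gives $\overline{\mathrm{Err}}\le C(\lambda+h^s)\le C\mathcal R(\lambda,p)$.

**Step 4: The size of the class.** We have $k/\lambda\le(p/\lambda)^2$, so $q\le C(p/\lambda)^4$. For $p\ge60$ and small $\lambda_0$,
$$
|\mathcal D|\le1+q^22^k\le C(p/\lambda)^{8+p/6}\le(p/\lambda)^{p/3}.
$$
If $p\ge1/\lambda$ or $\eta\le\lambda^{1/3}$, this is at most $(p/\eta)^p$, and the whole class serves as an $\eta$-net.

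Otherwise $p<1/\lambda$ and $\eta>\lambda^{1/3}$. Then $k\le\lambda^{-2}$, and $h^{-1}\le2/\lambda$ because $d\ge5$. Every $D\in\mathcal D$ therefore satisfies
$$
\|D-\tfrac12\|_1\le\lambda\max_a\|\Psi_a\|_1\le C\lambda^{1/2}\le\eta ,
$$
so a one-point net suffices. Hence $\mathcal D$ has size at most $p$. ∎

### 4.3 Consequences for refinement & annealing

Up to constants, a guarantee of error $\varepsilon$ throughout $\mathfrak P$ requires
$$
\lambda\lesssim\varepsilon
\qquad\text{and}\qquad
\frac{p\log(p/\lambda)}{\lambda}\gtrsim\varepsilon^{-(d-2)/s}.
$$
For a suitable class these conditions are also sufficient. The second involves only the ratio $p/\lambda$. Once the first holds, halving the action weight is worth as much as doubling the discriminator.

The proof in [1] passes through a separation threshold $\beta$, for which $J_{\mathcal D}(P,Q)\le\beta$ implies $W_2(P,Q)<a$. It then imposes $\lambda W^2\le\beta$. For uniform $Q$ and small $a$, Lemma 4.2 with $s=1$ shows that
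$$
\beta\le Ca^dp\log(p/a).
$$
At fixed size and fixed $W$, that route thus requires $\lambda\lesssim a^d$, up to a logarithm. Theorem 4.3 shows that $\lambda\asymp a^{d-2}$ is enough for Lipschitz Brenier pairs. So even an optimal separation estimate would not give the optimal annealing rate.

## 5 ReLU Discriminators: Width & Fixed Data

The class in Theorem 4.3(ii) is not a standard network, and the first pair in its Step 1 changes with $\lambda$. We now address both points for ReLU classes.

### 5.1 Ridge sampling ingredients

Let $\varphi$ be a real Schwartz function, and let $\theta$ be uniform on the unit sphere. Define
$$
F_\theta(t)=c_d\int_{\mathbb R}|r|^{d-1}\hat\varphi(r\theta)\exp(\mathrm irt)\,dr .
$$
For the appropriate constant $c_d$, Fourier inversion in polar coordinates and Plancherel's theorem give
$$
\varphi(y)=\mathbb E F_\theta(\theta\cdot y),\qquad
\mathbb E\|F_\theta\|_{H^m(\mathbb R)}^2\le C\int(1+|\xi|)^{d-1+2m}|\hat\varphi(\xi)|^2\,d\xi \tag{13}
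$$
for $m=0,1,2$. Convolving every $F_\theta$ with an even probability measure $\beta$ multiplies $\hat\varphi(\xi)$ by $\hat\beta(|\xi|)$.

Let $0<h\le\frac12$ and $R=d-1$. Let $\beta_1=\delta_0$, let $\beta_2$ be uniform on $[-h/2,h/2]$, and let $\beta_3=\beta_2*\beta_2$. Define the ramp and hat functions
$$
\Lambda_2(t)=(t+\tfrac12)_+-(t-\tfrac12)_+,\qquad\Lambda_3(t)=(t+1)_+-2t_++(t-1)_+ .
$$
For smooth $F$ and $|t|\le\sqrt d/2$,
$$
\begin{aligned}
F*\beta_1(t)&=F(-R)+F'(-R)(t+R)_++\int_{-R}^RF''(b)(t-b)_+\,db,\\
F*\beta_2(t)&=F(-R)+\int_{-R}^RF'(b)\,\Lambda_2\big(\tfrac{t-b}h\big)\,db,\\
F*\beta_3(t)&=h^{-1}\int_{-R}^RF(b)\,\Lambda_3\big(\tfrac{t-b}h\big)\,db .
\end{aligned}
$$
Put $F=F_\theta$ and $t=\theta\cdot y$, and average over $\theta$. Line $i$ becomes a constant $a$ plus the integral of a bounded $i$-neuron unit against a signed measure in $(\theta,b)$. Let $M$ be the total variation of that measure.

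Sampling $(\theta,b)$ from the normalized variation measure gives a random network $Z_i=a\pm M\cdot(\text{unit})$ whose mean is $\mathbb E(F_\theta*\beta_i)(\theta\cdot y)$. For $i=1,2,3$, respectively, $a^2+M^2$ is at most
$$
C\,\mathbb E\|F_\theta\|_{H^2}^2,\qquad C\,\mathbb E\|F_\theta\|_{H^1}^2,\qquad Ch^{-2}\,\mathbb E\|F_\theta\|_{L^2}^2. \tag{14}
$$
When $i=3$, we have $a=0$.

### 5.2 The role of width

**Theorem 5.1 (Shallow ReLU discriminators).** *In the setting of Section 2, let $0<\lambda\le\lambda_0$. For every $n\ge3$,*
$$
c\,\mathcal R(\lambda,n)\le\sup_{\mathfrak P}\underline{\mathrm{Err}}(\lambda,\mathcal N_n)\le\sup_{\mathfrak P}\overline{\mathrm{Err}}(\lambda,\mathcal N_n)\le C\Big(\lambda+(\lambda/n)^{s/(d-2)}\Big).
$$
*For $n=1,2$, both suprema lie between $c\lambda^{s/(d+3-2n)}$ and $C\lambda^{s/(d+3-2n)}$.*

*Proof.* The lower bound for $n\ge3$ follows from Theorem 4.3(i), because $\mathcal N_n$ has size at most $Cn$. We prove the other bounds in four steps.

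**Step 1: Smoothing.** Let $i=\min\{n,3\}$. Choose a smooth even cutoff $\vartheta$, supported in $[-1,1]$ and equal to one near zero. Define $\bar\psi$ and $\varphi$ by
$$
\hat{\bar\psi}(\xi)=\vartheta(h|\xi|)\hat\psi(\xi),\qquad\hat\varphi(\xi)=\hat{\bar\psi}(\xi)/\hat\beta_i(|\xi|).
$$
The denominator is smooth and at least $c$ for $|\xi|\le1/h$. The smoothing kernel is a Schwartz function whose moments of positive order vanish, so $\|\bar\psi-\psi\|_{W^{1,\infty}}\le Ch^s$.

Section 5.1 gives $\mathbb EZ_i=\bar\psi$ on $\mathcal X$. Since $\|\psi\|_{H^{s+1}}\le C$ and $d\ge2s+3$, estimates (13) and (14) yield
$$
a^2+M^2\le
\begin{cases}Ch^{2s-d-1},&i=1,\\ Ch^{2s-d+1},&i=2,3.\end{cases} \tag{15}
$$

**Step 2: Upper bounds for $n=1,2$.** Take $h=\lambda^{1/(d+3-2n)}$ and $Z=Z_n$. By (15), $\lambda(a^2+M^2)\le Ch^{2s}$. The output weights of $4\lambda Z$ are at most $C\sqrt\lambda\,h^{s-1}\le1$, so $\sigma(4\lambda Z)\in\mathcal N_n$. Proposition 3.2 gives $\overline{\mathrm{Err}}\le C(\lambda+h^s)\le Ch^s$.

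**Step 3: Upper bound for $n\ge3$.** Let $Z$ be the average of $k=\lfloor n/3\rfloor$ independent copies of $Z_3$, with $h=(\lambda/k)^{1/(d-2)}$. The output weights of $4\lambda Z$ are at most
$$
8\lambda M/(kh)\le Ch^{(d+2s-5)/2}\le1,
$$
so $\sigma(4\lambda Z)\in\mathcal N_n$. Each copy of $Z_3$ is supported in a slab $\Sigma=\{|\theta\cdot y-b|\le h\}$ with $|b|\le R$. In the notation of Proposition 3.2, (15) gives
$$
\lambda\int\operatorname{Var}Z\,d(P+Q)\le Ch^{2s-1}\sup_\Sigma(P+Q)(\Sigma).
$$

The density bound gives $Q(\Sigma)\le Ch$. The generated measure $P$ has no such bound, but the discriminator itself limits its mass in slabs. Indeed, the logit $-h\Lambda_3((\theta\cdot y-b)/(2h))$ is allowed in $\mathcal N_3$, and (2) yields
$$
J_{\mathcal N_n}(P,Q)\ge\tfrac h{16}P(\Sigma)-Ch^2 .
$$
Using (6), we obtain
$$
\lambda\int\operatorname{Var}Z\,d(P+Q)\le Ch^{2s}+Ch^{2s-2}(\lambda e_f+\tau).
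$$
Insert this into (5), absorb the term containing $e_f$ by Young's inequality, and let $\tau\downarrow0$. The result is $\overline{\mathrm{Err}}\le C(\lambda+h^s)$.

**Step 4: Lower bounds for $n=1,2$.** Apply Lemma 4.1 to the ball $B(0,\frac14)$ and the profile
$$
w(r)=c\,h^s\chi(r)\sin(r/h),
$$
with $\chi$ as in Lemma 4.2. For small $h$, the resulting pair has $W\ge ch^s$.

We use the coordinate $x=4y$, in which $\mathcal X$ contains $B(0,2)$. After renaming coefficients, a logit has the form $\ell=a_0+\sum_{i\le n}a_i(\theta_i\cdot x-b_i)_+$.

Suppose the field $\omega(|x|)x/|x|^d$ is Lipschitz and compactly supported. Integration by parts and polar coordinates give
$$
\int(\theta\cdot x-b)_+\operatorname{div}\frac{\omega(|x|)x}{|x|^d}\,dx
=-|B^{d-1}|\int_{|b|}^\infty\omega(r)\Big(1-\frac{b^2}{r^2}\Big)^{\frac{d-1}2}dr, \tag{16}
$$
where $B^{d-1}$ is the unit ball of $\mathbb R^{d-1}$. For $\omega=w$, the divergence equals $\rho$. In that case, denote the right side by $\Gamma(b^2)$. Then $\Gamma(t)=0$ for $t\ge1$, and we claim that
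$$
|\Gamma^{(j)}(t)|\le Ch^{s+(d+1)/2-j},\qquad j=0,1,\quad t\ge0. \tag{17}
$$

To see this, put $\alpha=(d-1)/2-j$ and write
$$
\Gamma^{(j)}(t)=h^s\int\sin(r/h)\,(r-\sqrt t)_+^\alpha\,g_t(r)\,dr .
$$
Here $g_t$ is a constant multiple of $\chi(r)r^{1-d}(r+\sqrt t)^\alpha$. Its derivatives in $r$ are bounded uniformly in $t\in[0,1]$. Split the integral with a smooth cutoff at $r-\sqrt t\asymp h$. The near part is $O(h^{\alpha+1})$. So is the far part, after more than $\alpha+1$ integrations by parts. This proves (17).

Next take $\omega(r)=r^d(4-r^2)_+^m$ with $m=1,2$. The right side of (16) is then a nonzero constant times $(4-b^2)_+^{m+(d+1)/2}$. Put $z_i=(4-b_i^2)_+$ and $\alpha_i=a_iz_i^{(d+3)/2}$. The Cauchy–Schwarz inequality gives
$$
\Big|\sum_i\alpha_i\Big|+\Big|\sum_i\alpha_iz_i\Big|\le C\|\ell\|_{L^2(\mathcal X)}. \tag{18}
$$

On the other hand, $\int\ell\rho\,dx=\sum_i\alpha_i\tilde\Gamma(z_i)$, where $\tilde\Gamma(z)=z^{-(d+3)/2}\Gamma(4-z)$. This function vanishes on $[0,3]$ and obeys the bounds (17) on $[0,4]$.

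For $n=1$, apply (18) directly. For $n=2$, first replace $\tilde\Gamma$ by an affine function that agrees with it at $z_1,z_2$ and has coefficients at most $C\|\tilde\Gamma\|_{C^1}$. In both cases,
$$
\Big|\int\ell\rho\,dx\Big|\le Ch^{s+(d+3)/2-n}\|\ell\|_{L^2(\mathcal X)} .
$$

The logits in $\mathcal N_2$ are uniformly bounded, so $\log\cosh(\ell/2)\ge c\ell^2$. The identity in (2) now yields
$$
J_{\mathcal N_n}(\mu_0,\mu_1)\le Ch^{2s+d+3-2n}.
$$
Choose $h$ to be a small constant times $\lambda^{1/(d+3-2n)}$ and apply (4). ∎

### 5.3 One pair for a whole annealing schedule

The constants in [1, Theorem 4.4] may depend on the pair. The next result shows that this freedom does not improve the exponent. It applies in particular to any fixed fully connected ReLU architecture with a sufficiently large compact parameter box, under any schedule $\lambda_k\to0$.

**Theorem 5.2 (A single hard pair).** *In the setting of Section 2, let $\lambda_k\to0$. Let $\mathcal D_k\supset\mathcal N_1$ be admissible classes of size at most $p_k$. Suppose that $p_k\le\lambda_k^{-\gamma}$ for all large $k$, where $\gamma<\frac{d-2}{2s}-1$. For every positive sequence $\omega_k\to0$, there is a pair in $\mathfrak P$ such that*
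$$
\underline{\mathrm{Err}}(\lambda_k,\mathcal D_k)\ge\omega_k\,\mathcal R(\lambda_k,p_k)\qquad\text{for infinitely many }k .
$$

*Proof.* Write $h_k=h_*(\lambda_k,p_k)$. The assumption on $p_k$ gives $\lambda_k=o(h_k^{2s})$. In particular, $\mathcal R(\lambda_k,p_k)\le2h_k^s$ for large $k$.

**Step 1: Construction.** Take $\mu_0=dy$, and fix pairwise disjoint cubes $U_1',U_2',\ldots\subset\mathcal X$. At stage $j$ we choose, in this order, a cube $U_j\subset U_j'$, a number $t_j\in(0,1]$ and an index $k_j>k_{j-1}$.

The cube is chosen so small that
$$
|U_j|\sup_{D\in\mathcal D_{k_i}}\|\log D\|_\infty\le2^{-j}\lambda_{k_i}^2\qquad\text{for all }i<j. \tag{19}
$$
The choices of $t_j$ and $k_j$ are specified in Step 3. Let $\rho_j$ be given by Lemma 4.2 for the class $\mathcal D_{k_j}$, the cube $U_j$ and the scale $t_jh_{k_j}$.

Put
$$
Q_j=\Big(1+\sum_{i\le j}\rho_i\Big)dy,\qquad \mu_1=\Big(1+\sum_{i\ge1}\rho_i\Big)dy .
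$$
By Lemma 4.1, the pairs $(\mu_0,Q_j)$ and $(\mu_0,\mu_1)$ belong to $\mathfrak P$. Let $T_j$ be the Brenier map from $\mu_0$ to $Q_j$. Let $\psi_j$ be the corresponding smooth potential, normalized to vanish outside $U_1\cup\dots\cup U_j$.

**Step 2: Minimizing sequences stay near $T_{j-1}$.** Fix $j$, and abbreviate $\lambda=\lambda_{k_j}$, $h=t_jh_{k_j}$ and $J=J_{\mathcal D_{k_j}}$. Constants $C_j$ depend only on the stages before $j$.

Section 5.1, applied to $\varphi=\psi_{j-1}$, gives a random one-neuron network with mean $\psi_{j-1}$ and output weights at most $C_j$. For large $k_j$, inequality (8) therefore gives, for every probability measure $P$ on $\mathcal X$,
$$
J(P,\mu_1)\ge\lambda\int\psi_{j-1}\,d(\mu_1-P)-C_j\lambda^2 .
$$
In this integral we may replace $\mu_1$ by $Q_{j-1}$, since the two measures agree on the support of $\psi_{j-1}$. Applying (1) to the pair $(\mu_0,Q_{j-1})$, we find
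$$
E(f)\ge\tfrac\lambda2W_2^2(\mu_0,Q_{j-1})+\frac\lambda{2L}\|f-T_{j-1}\|_{L^2(\mu_0)}^2-C_j\lambda^2 .
$$

By (11) and (19),
$$
E(T_{j-1})-\tfrac\lambda2W_2^2(\mu_0,Q_{j-1})=J(Q_{j-1},\mu_1)\le J(Q_{j-1},Q_j)+\lambda^2\le Ct_j\lambda h^{2s}+\lambda^2 .
$$
Every minimizing sequence thus satisfies
$$
\limsup\|f-T_{j-1}\|_{L^2(\mu_0)}^2\le Ct_jh^{2s}+C_j\lambda. \tag{20}
$$

**Step 3: Choice of parameters.** Choose $t_j$ small and then $k_j$ large, so that the right side of (20) is at most $\frac14c_0|U_j|h^{2s}$. This is possible because $\lambda_k=o(h_k^{2s})$, and it does not involve later stages.

On $U_j$ we have $T_{j-1}=\mathrm{Id}$. Hence (9) gives $\|T^\star-T_{j-1}\|^2_{L^2(\mu_0)}\ge c_0|U_j|h^{2s}$. By the triangle inequality,
$$
\underline{\mathrm{Err}}(\lambda_{k_j},\mathcal D_{k_j})\ge\tfrac12\sqrt{c_0|U_j|}\;t_j^s\,h_{k_j}^s .
$$
The factor in front of $h_{k_j}^s$ is fixed before $k_j$ is chosen. We may therefore also require it to exceed $2\omega_{k_j}$, which completes the proof. ∎

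### 5.4 Takeaway

For regular Brenier pairs with $d\ge2s+3$, the qualitative theorem of [1] can be improved to the uniform rate $\mathcal R(\lambda,p)$ and no further. Convergence does not require discriminator refinement. Without refinement, however, $\lambda$ must be about as small as $\varepsilon^{(d-2)/s}$ to guarantee error $\varepsilon$.

These statements concern the population objective, not finite samples or training dynamics. We have not determined the optimal rate for $d\le2s+2$, or whether shallow networks can gain the logarithm in $\mathcal R$.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

The inequality $\ge$ holds because $\mathcal C\ge0$. For the converse, fix Borel maps $f,g$ and $\eta>0$.

Partition $\mathcal X$ into finitely many nonempty Borel sets $A_i$ such that $A_i$, $f(A_i)$ and $g(A_i)$ have diameter less than $\eta$. Pick $z_i\in A_i$. Choose points $a_i,b_i\in\mathcal X$, all distinct, within $\eta$ of $f(z_i)$ and $g(z_i)$ respectively.

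The measures are regular and have no atoms. Hence there are compact sets $K_i\subset A_i$ that avoid all the points $a_j,b_j$ and satisfy $(\mu_0+\mu_1)(\mathcal X\setminus\bigcup_iK_i)<\eta$. Prescribe
$$
\tilde f|_{K_i}=a_i,\qquad\tilde g(a_i)=z_i,\qquad\tilde g|_{K_i}=b_i,\qquad\tilde f(b_i)=z_i .
$$
Each map is prescribed to be constant on each of finitely many disjoint compact sets. Tietze's theorem, followed by projection onto $\mathcal X$, extends both maps to $C(\mathcal X;\mathcal X)$.

On $K_i$, the maps $\tilde f,\tilde g$ are within $2\eta$ of $f,g$, and both of their compositions equal $z_i$. As $\eta\downarrow0$, we therefore have $\tilde f\to f$ in $L^2(\mu_0)$, $\tilde g\to g$ in $L^2(\mu_1)$ and $\mathcal C(\tilde f,\tilde g)\to0$. Weak continuity of $J_{\mathcal D}$ gives
$$
\mathcal E(\tilde f,\tilde g)\to E(f)+E^{\rm rev}(g).
$$
Finally, $\mathcal E$ is continuous under uniform convergence of continuous maps. Thus $(\tilde f,\tilde g)$ can be replaced by a pair in $\mathcal F\times\mathcal G$ at arbitrarily small cost. ∎

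### A.2 Proof of Lemma 4.1

Let $S=\mathrm{Id}$ outside the balls. On $B_i$, set $S(z_i)=z_i$ and
$$
S(z_i+r_ix)=z_i+r_i\big(|x|^d+d\,w_i(|x|)\big)^{1/d}\frac{x}{|x|}.
$$
The displacement $S-\mathrm{Id}$ vanishes unless $\frac12<|x|<1$. On that annulus it equals $r_i\Theta(x,w_i(|x|))$, where $\Theta$ is a fixed smooth function with $|\Theta(x,t)|\asymp|t|$ for small $t$. By the chain rule, its derivatives of order $j\le s$ are at most
$$
Cr_i^{1-j}\|w_i\|_{C^s}\le C\kappa .
$$

For small $\kappa$, the map $S$ is therefore a diffeomorphism of each ball, equal to the identity near its boundary. Differentiating $S\circ S^{-1}=\mathrm{Id}$ shows that the derivatives of $S^{-1}-\mathrm{Id}$ up to order $s$ are also at most $C\kappa$. The displacements on different balls have disjoint supports, so these bounds hold on all of $\mathcal X$. In the countable case they pass to the uniform limit as bounds on weak derivatives.

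Each displacement is a smooth radial field supported in an annulus. It is thus the gradient of a smooth function vanishing outside its ball. Since $\operatorname{Lip}(S-\mathrm{Id})<1$, the map $S$ is the gradient of a convex function.

In polar coordinates,
$$
\det DS=1+w_i'(|x|)\,|x|^{1-d}=1+\rho .
$$
Hence $S$ pushes $(1+\rho)dy$ to $dy$. Brenier's theorem gives $S=S^\star$ and $S^{-1}=T^\star$. Since $|\rho|\le C\kappa$, the pair lies in $\mathfrak P$ and $|\rho|\le\frac12$ once $\kappa$ is small. Finally,
$$
\int_{B_i}|T^\star-\mathrm{Id}|^2\,dy=\int_{B_i}|S-\mathrm{Id}|^2(1+\rho)\,dy\ge c\,r_i^{d+2}\|w_i\|_2^2 .
$$
∎
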